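# Variance Analysis of Linear SIMO Models with Distinct Poles and Colored, Spatially Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asymptotic (in sample size) covariance of the estimated frequency response of a single-input multi-output (SIMO) fixed-denominator model identified in open loop. The finite-order theorem of Everitt, Bottegal, Rojas and Hjalmarsson requires a white input, temporally white noise and modules that share their poles. We remove these three restrictions, assuming that the noise-to-signal spectrum is positive definite and twice continuously differentiable. Up to a remainder, the covariance is given by the pole densities of the modules and by a Cholesky factor of this spectrum, with the outputs sorted anew at each frequency. Our bound on the remainder holds for all orders and all stable poles, and it vanishes in the earlier setting. For orders at most $n$ and poles bounded away from the unit circle, the remainder is $O(\sqrt n)$, and it is $O(1)$ where the densities are separated by a multiple of $n$. Neither rate can be improved in general. When the normalized densities converge to distinct limits and just two of these cross, transversally, we determine the splitting of the eigenvalues of the normalized covariance caused by the noise correlation.

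*Key words:* System identification, asymptotic variance, SIMO models, spectral factorization.

## 1 Introduction

When one input drives several measured outputs with correlated disturbances, each sensor carries information about the noise at the others. Whether this information improves the estimate of a given transfer function, or module, depends on the model structure. In regression this has been known since Zellner (1962). For dynamic systems one would also like to know at which frequencies the improvement occurs and how large it is. The inverse information matrix contains the answer, but does not display it.

For a large number of samples $N$ and a large common order $n$, the classical approximation is

$$\operatorname{Cov}\hat G(e^{j\omega})\approx \frac nN\,\frac{\Phi_v(\omega)}{\Phi_u(\omega)},\tag{1}$$

with $\Phi_u$ and $\Phi_v$ the input and noise spectra (Yuan and Ljung, 1984; Ljung, 1985). For single-output models with fixed poles $\xi$, Ninness et al. (1999) showed that $n$ should be replaced by $\sum_\xi(1-|\xi|^2)/|e^{j\omega}-\xi|^2$. We call this function the *pole density*. Exact single-output expressions for particular spectra are due to Xie and Ljung (2001) and Ninness and Hjalmarsson (2004), and a geometric framework was given by Hjalmarsson and Mårtensson (2011).

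The closest earlier result is Theorem 7 of Everitt et al. (2015a). It gives the exact covariance of a SIMO model whose modules use initial segments of one orthonormal basis, for white input and temporally white noise. That paper also treats colored inputs. It keeps the noise temporally white, and it points out that its analysis depends on the modules sharing poles. Related results cover multi-input single-output (MISO) models (Ramazi et al., 2014) and multi-input multi-output (MIMO) models (Everitt et al., 2015b). To our knowledge, all expressions of this type rely on a common basis. This excludes, for instance, output-error models in which each module has its own dynamics.

### 1.1 Contribution of this paper

Consider two modules of the same order,

$$y_1(t)=\frac{\sum_{k=1}^n\theta_{1,k}q^{-k}}{(1-\frac12q^{-1})^n}u(t)+v_1(t),\qquad y_2(t)=\frac{\sum_{k=1}^n\theta_{2,k}q^{-k}}{(1+\frac12q^{-1})^n}u(t)+v_2(t).\tag{2}$$

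The input and the noises are white with unit variance, and the noises have correlation $\rho$, $0<|\rho|<1$. If the denominators were equal, $y_2$ would be useless for estimating $G_1$. In (2), however, it lowers the asymptotic variance of the static gain of $G_1$ from $3n$ to $3n-\frac83\rho^2n+O(1)$. For $\rho^2=0.9$ and large $n$, this is a fivefold reduction. Above $\omega=\pi/2$ the roles are reversed, and it is $G_2$ that gains. At $\omega=\pi/2$ a term of order $\sqrt n$ appears.

We show that this behavior is general.

- For arbitrary stable poles and twice continuously differentiable, positive definite spectra, we give a covariance expression with a remainder bound valid at every finite order (Theorem 5). In the setting of Everitt et al. (2015a) the remainder is zero and their theorem is recovered.
- Up to this remainder, a sensor helps a module only at frequencies where the sensor's own module has the lower pole density (Corollary 8).
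- For sequences of models with convergent normalized densities and poles bounded away from the unit circle, we compute the next term of the eigenvalues of the normalized covariance. We do so at simple transversal crossings with nonzero partial coherence and, for white signals, away from crossings (Theorem 10). This shows that our rates are sharp.

Section 2 states the problem and Section 3 the main results. Section 4 treats several inputs. Section 5 studies crossing densities, Section 6 returns to (2), and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem Statement

The system has $m$ outputs and is modeled as

$$y(t)=G(q,\theta)u(t)+v(t),\qquad G_i(q,\theta_i)=\frac{\theta_{i,1}q^{-1}+\dots+\theta_{i,n_i}q^{-n_i}}{\prod_{\xi\in\Xi_i}(1-\xi q^{-1})},\tag{3}$$

where $q$ is the forward shift. The pole set $\Xi_i$ consists of $n_i$ points of the open unit disc and is closed under conjugation. Poles at the origin are allowed. Pole sets, their differences and their inclusions are always understood with multiplicity.

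We write $z$ for $q^{-1}$, so that the frequency $\omega$ corresponds to the point $\zeta=e^{-j\omega}$ of the unit circle $\mathbb T$. Functions on $\mathbb T$ are written with either argument. An integral without limits is a mean over $\mathbb T$, and $\partial=z\,d/dz$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

**Assumption 1.** The noise is $v=H(q)w$, where $w$ is i.i.d. with zero mean and positive definite covariance, and $H$ is known, monic, stable and inversely stable. The input is zero mean, stationary, ergodic and independent of $w$. The true system belongs to the model set (3). The noise-to-signal spectrum

$$\Sigma(\omega):=\Phi_v(\omega)/\Phi_u(\omega)$$

is positive definite and twice continuously differentiable on $\mathbb T$.

**Remark 2.** The analysis also covers estimated denominators. Suppose that a module has $n_b$ numerator and $n_a\le n_b$ denominator parameters, and that the true polynomials are coprime and of these orders. Its gradient then spans the space (3) with each true pole taken twice and $n_b-n_a$ poles at the origin; cf. Ninness and Hjalmarsson (2004). In open loop, estimating a correctly specified and independently parameterized noise model does not change the asymptotic covariance of $\hat\theta$ (Ljung, 1999, Ch. 9). The results therefore apply to such output-error and Box–Jenkins models.

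### 2.1 Weighted least-squares estimate

Write $G=z\,\Gamma(z)\theta$, where $\Gamma$ is block diagonal with $m$ rows. The outputs and regressors are filtered by $H^{-1}$, and $\theta$ is estimated by least squares, weighted by the inverse covariance of $w$. Then $\sqrt N(\hat\theta-\theta^o)$ is asymptotically normal with covariance $(\int\Gamma^*\Sigma^{-1}\Gamma)^{-1}$ (Ljung, 1999, Ch. 9). The object of this paper is

$$P(\omega):=\operatorname{AsCov}\hat G=\Gamma(\zeta)\Big(\int\Gamma^*\Sigma^{-1}\Gamma\Big)^{-1}\Gamma(\zeta)^*.\tag{4}$$

Its diagonal entries are denoted by $\operatorname{AsVar}\hat G_i$.

### 2.2 Geometry of the asymptotic covariance

Define

$$B_i(z)=\prod_{\xi\in\Xi_i}\frac{z-\xi}{1-\bar\xi z},\qquad \kappa_i=\frac{\partial B_i}{B_i},\qquad D=\operatorname{diag}(B_i),\qquad K=\operatorname{diag}(\kappa_i).$$

On the unit circle $\kappa_i$ is the pole density of module $i$:

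$$\kappa_i(\omega)=\sum_{\xi\in\Xi_i}\frac{1-|\xi|^2}{|\zeta-\xi|^2},\qquad \int\kappa_i=n_i.$$

Let $\mathcal H_2$ be the Hardy space of the disc. The complex span of the columns of $\Gamma$ is $\mathcal M=\mathcal H_2^m\ominus D\mathcal H_2^m$. Completing the square in (4) gives, for $c\in\mathbb C^m$,

$$c^*P(\omega)c=\max_{f\in\mathcal M}\Big\{2\operatorname{Re}c^*f(\zeta)-\int f^*\Sigma^{-1}f\Big\}.\tag{5}$$

Let $\Lambda=CC^*$ be a constant positive definite matrix. By the spectral factorization theorem (Rozanov, 1967), there is a rational $F$ such that $F$ and $F^{-1}$ have no poles in the closed disc and $F^*F=D^*\Lambda D$ on $\mathbb T$. Put

$$\Theta=C^*DF^{-1},\qquad Q=(\partial\Theta)\Theta^{-1}.\tag{6}$$

The next lemma adapts the standard reproducing kernel of a model space (Sz.-Nagy and Foias, 1970) to our problem.

**Lemma 3.**

*(a) On $\mathbb T$, $\Theta$ is unitary and $Q$ is Hermitian. Wherever $D$ is invertible in the closed disc, $Q$ is similar to $K-F^{-1}\partial F$. Moreover, $\operatorname{Tr}Q=\operatorname{Tr}K$.*

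*(b) For $c\in\mathbb C^m$ and $\zeta\in\mathbb T$, the function*

$$g(z)=\frac{I-\Theta(z)\Theta(\zeta)^*}{1-\bar\zeta z}\,c\tag{7}$$

*belongs to $C^{-1}\mathcal M$. It satisfies $\int g^*f=c^*f(\zeta)$ for all $f\in C^{-1}\mathcal M$, and $\int|g|^2=c^*Q(\zeta)c$.*

*(c) If $\Sigma\equiv\Lambda$, then $P=CQC^*$.*

**Proof.** See Appendix A. ∎

Part (c) is exact for all pole sets, but it hides the effect of the correlation inside $F$.

### 2.3 Non-estimable part of the noise

For an index set $\mathcal S$ not containing $i$, let

$$\Sigma_{i|\mathcal S}=\Sigma_{ii}-\Sigma_{i\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}\Sigma_{\mathcal Si}.$$

This is the spectrum, divided by $\Phi_u$, of the part of $v_i$ that cannot be estimated from the noises in $\mathcal S$ by two-sided linear filtering. Likewise, $\Sigma_{l:m|l-1}$ is the Schur complement of the leading $(l-1)\times(l-1)$ block of $\Sigma$. The partial coherence $\rho$ of $v_i$ and $v_l$ given $\mathcal S$ satisfies

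$$1-|\rho|^2=\frac{\Sigma_{i|\mathcal S\cup\{l\}}}{\Sigma_{i|\mathcal S}}=\frac{\Sigma_{l|\mathcal S\cup\{i\}}}{\Sigma_{l|\mathcal S}}.\tag{8}$$

Let $R$ be $\Sigma(\omega)$ scaled to have unit diagonal. We measure the overall correlation at $\omega$ by

$$\beta=\sqrt{\operatorname{Tr}R^{-1}-m},\qquad \mu=\log(1+\beta),\qquad T=\max\{1,\mu\}.$$

The number $\mu$ is zero for uncorrelated noise, and it grows only logarithmically as $R$ becomes singular.

## 3 Main results

Fix a frequency $\omega$ and number the modules so that

$$\kappa_1(\omega)\le\dots\le\kappa_m(\omega).\tag{9}$$

This numbering generally changes with $\omega$. The following quantity measures the cost of unshared poles.

**Definition 4.** Let $i<l$. If $\Xi_i\subseteq\Xi_l$, the pair is called *nested* and $\epsilon_{il}=0$. Otherwise let

$$p=\sum_{\xi\in\Xi_i\setminus\Xi_l}\frac{1-|\xi|^2}{|\zeta-\xi|^2},\qquad d=\min_{\xi\in(\Xi_i\setminus\Xi_l)\cup(\Xi_l\setminus\Xi_i)}\frac{|\zeta-\xi|}{|\zeta+\xi|},\qquad \Delta=\kappa_l(\omega)-\kappa_i(\omega),$$

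and, with $1/0=\infty$,

$$\epsilon_{il}=\frac2d+\min\Big\{\frac{4p}{d\Delta},\ \sqrt{\frac{8p}{dT}}\Big\}.$$

Finally, $\epsilon=\max_{i<l}\epsilon_{il}$, with $\epsilon=0$ if $m=1$.

**Theorem 5.** *Let Assumption 1 hold. Number the modules as in (9), and let $C$ be the lower triangular Cholesky factor of $\Sigma(\omega)$. Then*

$$\operatorname{AsCov}\hat G=C\big[\operatorname{diag}(\kappa_1(\omega),\dots,\kappa_m(\omega))+E\big]C^*,\tag{10}$$

*where $E$ is Hermitian and*

$$\|E\|\le\tfrac52\,\mu\,\epsilon+c_\Sigma\big(1+\log(1+\epsilon)\big).\tag{11}$$

*The constant $c_\Sigma$ depends only on the function $\Sigma$, and not on the frequency, the orders or the poles. If $\Sigma$ is constant, then $c_\Sigma=0$ and $\operatorname{Tr}E=0$.*

**Proof.** See Appendix B. ∎

**Remark 6.** A trailing block of $C$ is the Cholesky factor of the corresponding Schur complement. With $\kappa_0=0$, the main term of (10) is therefore

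$$CKC^*=\sum_{l=1}^m(\kappa_l-\kappa_{l-1})\begin{bmatrix}0_{l-1}&0\\0&\Sigma_{l:m|l-1}\end{bmatrix}.\tag{12}$$

In particular, it does not depend on how ties in (9) are broken.

Suppose that all pairs are nested and $\Sigma$ is constant. Then $E=0$, and $\kappa_l=\sum_{k\le n_l}|\mathcal B_k|^2$ for an orthonormal basis $\{\mathcal B_k\}$ adapted to the nested spaces. Thus (12) is formula (25) of Everitt et al. (2015a).

The rest of their Theorem 7, stated for any orthonormal system, follows from this case. In their setting the information matrix is block diagonal in $k$ and is the same for every orthonormal system. The blocks of its inverse can be read off from (12) at $\omega=0$, because for real poles the weights $|\mathcal B_k|^2=(1+\xi_k)/(1-\xi_k)$ can be varied independently.

We next compare the remainder with the main term.

**Corollary 7.** *Let Assumption 1 hold. Suppose that all orders are at most $n$ and all poles satisfy $|\xi|\le r<1$. Let $\Delta_{\min}$ be the smallest value of $|\kappa_l(\omega)-\kappa_i(\omega)|$ over the non-nested pairs. Then*

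$$\|E\|\le c\,\big(1+\min\{\sqrt n,\ n/\Delta_{\min}\}\big),$$

*where $c$ depends only on $\Sigma$ and $r$. If all pairs are nested, then $\|E\|\le c_\Sigma$ for any stable poles.*

**Proof.** Put $\varrho=(1+r)/(1-r)$. Then $d\ge1/\varrho$ and $p\le\varrho n$, so $\epsilon\le2\varrho+\varrho\min\{4\varrho n/\Delta_{\min},\sqrt{8n}\}$. Since $\mu$ is bounded in $\omega$, (11) gives the first claim. In the nested case $\epsilon=0$. ∎

Since $\kappa_i\ge n_i/\varrho$, the relative error of (12) is $O(n^{-1/2})$, uniformly in frequency, when all orders are proportional to $n$. The nested case includes FIR models of unequal orders in colored noise.

For a single module, the theorem gives the following.

**Corollary 8.** *Under the conditions of Theorem 5,*

$$\Big|\operatorname{AsVar}\hat G_i-\kappa_i\Sigma_{ii}+\sum_{l<i}(\kappa_i-\kappa_l)|C_{il}|^2\Big|\le\Sigma_{ii}\|E\|,\tag{13}$$

*where $|C_{il}|^2=\Sigma_{i|\{1,\dots,l-1\}}-\Sigma_{i|\{1,\dots,l\}}$.*

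**Proof.** Take the $i$th diagonal entry of (10), and use $\Sigma_{i|\{1,\dots,l\}}=\sum_{k=l+1}^i|C_{ik}|^2$ for $0\le l<i$. ∎

By Theorem 5 with $m=1$, using $y_i$ alone gives the variance $\kappa_i\Sigma_{ii}+O(1)$. Up to the remainders, the sum in (13) is thus the benefit of the other sensors. Sensor $l$ contributes exactly when its module has lower density and $v_l$ explains a part of $v_i$ that $v_1,\dots,v_{l-1}$ do not.

With shared poles, a sensor stops helping once the order of its module reaches $n_i$ (Everitt et al., 2015a, Corollary 11). With distinct poles, a module of higher order may still have lower density in some band, and there it can contribute to (13).

## 4 Connection with MISO and MIMO models

The proofs use only the form of (4). Consider several inputs with spectrum $\Phi_u>0$, and let each entry of the transfer matrix be parameterized independently as in (3). For any matrix $X$ of the size of $G$,

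$$\operatorname{Tr}(X^*\Phi_v^{-1}X\Phi_u)=(\operatorname{vec}X)^*(\Phi_u^T\otimes\Phi_v^{-1})\operatorname{vec}X.$$

Hence $\operatorname{AsCov}\operatorname{vec}\hat G$ has the form (4) with $\Sigma=\Phi_u^{-T}\otimes\Phi_v$. If this function is twice continuously differentiable, our results apply with one module for each entry of $G$.

For one output, nested poles, white noise of variance $\lambda$ and white inputs with covariance $\Sigma_u$, the blocks in (12) are $\lambda[(\Sigma_u)_{l:m,l:m}]^{-1}$. This is the MISO expression of Ramazi et al. (2014), in the matrix form given by Everitt et al. (2015a, Section 4).

## 5 Effect of crossing densities

The bound of Corollary 7 is largest where two densities meet. We now show that the covariance does depart from (12) there. The eigenvalues of $\Sigma^{-1}P$ are those of $K+E$, so they would equal $\kappa_1,\dots,\kappa_m$ if (12) were exact.

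**Assumption 9.** A sequence of models (3) is indexed by $n\to\infty$, with $m$ and $\Sigma$ fixed. All poles satisfy $|\xi|\le r$ for some $r\in(0,1)$. For each $i$, $\kappa_i/n$ converges pointwise on $\mathbb T$ to a function $\tilde\kappa_i$, and no two of these functions are identical.

This holds, for example, if each $\Xi_i$ consists of $n$ copies of a fixed pole set and these sets are different.

The assumption implies $n_i=O(n)$, so $\kappa_i/n$ is locally bounded in the annulus $r<|z|<1/r$. By Vitali's theorem it converges locally uniformly there. Thus the $\tilde\kappa_i$ are analytic, and two of them agree at only finitely many frequencies in $(-\pi,\pi]$. Denote the set of these *ties* by $\mathcal T$.

In this section the numbering of the modules is fixed, and

$$\mathcal S_i(\omega)=\{k:\tilde\kappa_k(\omega)<\tilde\kappa_i(\omega)\}.$$

**Theorem 10.** *Let Assumptions 1 and 9 hold.*

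*(a) Suppose that $\{i,l\}$ is the only pair tied at $\omega_*$, and that $\alpha:=|\tilde\kappa_i'(\omega_*)-\tilde\kappa_l'(\omega_*)|>0$. Let $\rho$ be the partial coherence at $\omega_*$ of $v_i$ and $v_l$ given $\mathcal S_i(\omega_*)$. Assume that $\rho\neq0$ and put*

$$\nu=\frac1{2\pi}\log\frac1{1-|\rho|^2}.$$

*Then, at any frequencies $\omega_n\to\omega_*$, two of the eigenvalues of $\Sigma^{-1}P$ are*

$$\frac{\kappa_i+\kappa_l}2\pm\sqrt{\frac{(\kappa_i-\kappa_l)^2}4+\nu\alpha n}\;+\;o(\sqrt n).\tag{14}$$

*(b) Suppose that $\Sigma$ is constant and $\omega\notin\mathcal T$ is fixed. Let $J_i(\vartheta)$ be the jump (right limit minus left limit) of $\log\Sigma_{i|\mathcal S_i(\cdot)}$ at $\vartheta\in\mathcal T$. Then the eigenvalues of $\Sigma^{-1}P(\omega)$ are*

$$\kappa_i(\omega)-\frac1{4\pi}\sum_{\vartheta\in\mathcal T}J_i(\vartheta)\cot\frac{\omega-\vartheta}2+o(1),\qquad i=1,\dots,m.\tag{15}$$

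**Proof.** See Appendix C. ∎

**Remark 11.** In case (a), $\kappa_i-\kappa_l$ has a zero $\omega_n\to\omega_*$. At this zero, (14) and Weyl's inequality give $\|E\|\ge(1-o(1))\sqrt{\nu\alpha n}$. The rate $\sqrt n$ is therefore attained at every such crossing.

**Remark 12.** Formula (14) has the shape of an avoided crossing (Zener, 1932). Our proofs borrow from Deift and Zhou (1993) the idea of choosing a triangular factorization according to the sign of a phase derivative. The scalar factors $\delta_i$ of Appendix C and the constant $\nu$ also have counterparts in that work.

## 6 The introductory example

For the system (2),

$$\kappa_1=\frac{3n}{5-4\cos\omega},\qquad\kappa_2=\frac{3n}{5+4\cos\omega},\qquad\mu=\log\Big(1+\sqrt{\frac{2\rho^2}{1-\rho^2}}\Big).$$

Corollary 8 gives

$$\big|\operatorname{AsVar}\hat G_1-\kappa_1+\rho^2\max\{\kappa_1-\kappa_2,0\}\big|\le\|E\|.$$

At $\omega=0$ we have $p=n/3$, $d=1/3$ and $\Delta=8n/3$. Hence $\epsilon\le7.5$ and $\|E\|\le19\mu$ for every $n$. This proves the claim about the static gain in Section 1.1.

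The ties are $\pm\pi/2$, with $J_1(\pm\pi/2)=\pm2\pi\nu$ and $J_2=-J_1$. By (15), the eigenvalues at any other fixed frequency are

$$\kappa_1+\frac{\nu}{\cos\omega}+o(1),\qquad\kappa_2-\frac{\nu}{\cos\omega}+o(1).$$

So the remainder $O(1)$ for separated densities cannot be replaced by $o(1)$.

At $\omega=\pi/2$ we have $p=\kappa_1=\kappa_2=0.6n$, $d=1$ and $\alpha=0.96$. Theorems 5 and 10 give, respectively,

$$\|E\|\le5\mu+\tfrac52\min\{\mu,\sqrt\mu\}\sqrt{4.8\,n},\qquad\|E\|=\sqrt{0.96\,\nu n}+o(\sqrt n).$$

The ratio $\min\{\mu,\sqrt\mu\}/\sqrt\nu$ is continuous and positive for $0<|\rho|<1$, with limits $2\sqrt\pi$ and $\sqrt\pi$ at the two ends. In this example the coefficient of $\sqrt n$ in (11) is thus correct up to an absolute constant, from arbitrarily weak to arbitrarily strong correlation.

## 7 Conclusions

The layered structure of the SIMO covariance persists, up to a controlled remainder, for distinct poles and for colored noise with a smooth positive definite spectrum. Pole densities take the place of model orders, and the layers are reordered at each frequency. For poles bounded away from the unit circle, the remainder is at most of order $\sqrt n$. This order is attained at simple transversal crossings with nonzero partial coherence.

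The analysis is asymptotic in the sample size and restricted to open loop. For low orders with unshared poles, the bound (11) may exceed the main term. At a crossing we have determined the correction to the eigenvalues, but not the eigenvectors.

## Appendix A. Proof of Lemma 3

On $\mathbb T$ we have $\Theta^*\Theta=F^{-*}D^*\Lambda DF^{-1}=I$. Along $z=e^{j\phi}$ we have $d/d\phi=j\partial$, so differentiating $\Theta\Theta^*=I$ shows that $Q$ is Hermitian. From (6),

$$Q=C^*D\,(K-F^{-1}\partial F)\,D^{-1}C^{-*}.$$

The function $\det F$ has no zeros or poles in the closed disc and has constant modulus on $\mathbb T$, so it is constant. Hence $\operatorname{Tr}F^{-1}\partial F=0$. This proves (a).

Next, $\Theta\mathcal H_2^m=C^*D\mathcal H_2^m$. A function $f\in\mathcal H_2^m$ is orthogonal to this space if and only if $Cf\in\mathcal M$. Thus $C^{-1}\mathcal M=\mathcal H_2^m\ominus\Theta\mathcal H_2^m$.

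For $|\zeta|<1$, the function $c/(1-\bar\zeta z)$ represents the functional $f\mapsto c^*f(\zeta)$ on $\mathcal H_2^m$. Its projection onto $\Theta\mathcal H_2^m$ is $\Theta(z)\Theta(\zeta)^*c/(1-\bar\zeta z)$. So (7) represents the same functional on $C^{-1}\mathcal M$. This space is finite dimensional and its elements are analytic on the closed disc, so we may let $\zeta$ tend to $\mathbb T$. Then $\int|g|^2=c^*g(\zeta)$, and letting $z\to\zeta$ in (7) gives $g(\zeta)=Q(\zeta)c$. This proves (b).

Finally, for any $\Sigma$, put $S=C^{-1}\Sigma C^{-*}$. By (5) and part (b),

$$c^*C^{-1}PC^{-*}c=\max_{f\in C^{-1}\mathcal M}\int\big(2\operatorname{Re}g^*f-f^*S^{-1}f\big).\tag{A.1}$$

If $S\equiv I$, the maximum is $\int|g|^2$, which proves (c). ∎

## Appendix B. Proof of Theorem 5

Fix $\omega$, and define $F$, $\Theta$ and $Q$ with $\Lambda=\Sigma(\omega)$. Multiplying the outputs by positive constants changes neither $\mathcal M$, $E$ nor $S$. We may therefore assume that $\Lambda=R$.

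We use the variable

$$s=j\,\frac{\zeta-z}{\zeta+z}.$$

It maps the disc onto the upper half-plane and $\zeta e^{j\phi}$ to $\tan(\phi/2)$. Let $h=1/\epsilon$; if $\epsilon=0$, let $h$ be any positive number. Put

$$\Omega=\{s:|s|\le h,\ \operatorname{Im}s\ge0\}.$$

We need two auxiliary lemmas.

**Lemma B.1.** *For $i<l$, the function $B_l/B_i$ is analytic on $\Omega$ and satisfies $|B_l/B_i|\le e^T$ there.*

**Proof.** For a nested pair the quotient is a Blaschke product, and the claim is clear. Otherwise, cancel the common factors. The image $a$ of a remaining pole $\xi$ satisfies

$$|a|=\frac{|\zeta-\xi|}{|\zeta+\xi|}\ge d,\qquad\frac{\operatorname{Im}a}{|a|^2}=\frac{1-|\xi|^2}{|\zeta-\xi|^2},$$

and its Blaschke factor has modulus $|s-a|/|s-\bar a|$. Let $y=\operatorname{Im}s\ge0$. From $|s-\bar a|^2-|s-a|^2=4y\operatorname{Im}a$ and $\log(1+x)\le x$,

$$-\frac{2y\operatorname{Im}a}{|s-a|^2}\le\log\frac{|s-a|}{|s-\bar a|}\le-\frac{2y\operatorname{Im}a}{|s-\bar a|^2}.$$

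The unshared poles contribute $p$ to $\kappa_i(\omega)$ and $p+\Delta$ to $\kappa_l(\omega)$. For $|s|\le\tau d$ with $0<\tau<1$, the quotient is therefore analytic and

$$\log|B_l/B_i|\le2y\Big[\frac p{(1-\tau)^2}-\frac{p+\Delta}{(1+\tau)^2}\Big].\tag{B.1}$$

If $\Delta>0$ and $1/\tau=2+4p/\Delta$, then $4p\tau=\Delta(1-2\tau)\le\Delta(1-\tau)^2$. The bracket in (B.1) is then nonpositive.

If $1/\tau=2+\sqrt{8dp/T}$, drop $\Delta$ and use $y\le\tau d$. The right side of (B.1) is at most $8dp/(1/\tau-\tau)^2\le T$.

For the larger of these values of $\tau$ we have $\tau d=1/\epsilon_{il}\ge h$. ∎

**Lemma B.2.** *Let $V=D^{-1}\Theta$. Then $V$ and $V^{-1}$ are analytic on $\Omega$, and $\log\|V^{\pm1}\|\le(1+e)\mu$ there.*

**Proof.** The rows of $C$ are unit vectors, $0<C_{ii}\le1$, and $\|C^{-1}\|_F^2=m+\beta^2$. Hence

$$\|C-I\|_F^2=2\sum_i(1-C_{ii})\le\sum_i(C_{ii}^{-2}-1)\le\beta^2,$$

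$$\|C^{-1}-I\|_F^2=2m+\beta^2-2\sum_iC_{ii}^{-1}\le\beta^2.$$

On $\mathbb T$ we have $\|F^{\pm1}\|=\|C^{\pm1}\|\le1+\beta$. By the maximum principle, this bound holds in the disc.

The matrices $(C^*)^{\pm1}$ are upper triangular, and the map $X\mapsto D^{-1}XD$ multiplies entry $(i,l)$ by $B_l/B_i$. By Lemma B.1, $D^{-1}(C^*)^{\pm1}D$ is analytic on $\Omega$, with norm at most $1+e^T\beta$. Since $V=(D^{-1}C^*D)F^{-1}$,

$$\log\|V^{\pm1}\|\le\mu+\log(1+e^T\beta).$$

If $\mu\le1$, the last term is at most $e\mu$, by Bernoulli's inequality. If $\mu>1$, it is at most $T+\mu=2\mu$. ∎

**Step 1: the effect of the poles.** Since $V$ is unitary on $\mathbb T$, the matrix $Y=(V^{-1}\partial V)(\zeta)$ is Hermitian. From $\Theta=DV$ we get, at $\zeta$,

$$Q=K+\Theta Y\Theta^{-1}.$$

Let $c$ be a unit vector. The function $\log|Vc|$ is subharmonic in $\Omega$, zero on the diameter and at most $(1+e)\mu$ on the arc. The harmonic measure of the arc is $\frac2\pi\arg\frac{h+s}{h-s}$. The maximum principle, in the form of the two-constant theorem (Ransford, 1995, Section 4.3), gives

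$$\log|Vc|\le(1+e)\mu\,\frac4\pi\arctan\frac yh\qquad\text{at }s=jy,\quad0\le y<h.$$

The point $s=jy$ is $z=\zeta(1-y)/(1+y)$, so $d/dy=-2\partial$ at $y=0$. Both sides vanish at $y=0$, and comparing their derivatives gives

$$-2c^*Yc\le\frac{4(1+e)\mu}{\pi h}.$$

The same argument applied to $\log|c^*V^{-1}|$ bounds $2c^*Yc$ by the same number. Letting $h\to\infty$ if $\epsilon=0$, we obtain

$$\|Q(\zeta)-K(\zeta)\|=\|Y\|\le\frac{2(1+e)}\pi\,\mu\epsilon\le\frac52\mu\epsilon.\tag{B.2}$$

Together with Lemma 3, this proves the theorem for constant $\Sigma$.

**Step 2: the effect of the spectra.** It remains to show that

$$\|C^{-1}PC^{-*}-Q(\zeta)\|\le c_\Sigma\big(1+\log(1+\epsilon)\big).\tag{B.3}$$

In this step, implied constants depend only on the function $\Sigma$. Let $c$ be a unit vector and let $g$ be given by (7). In (A.1), the choice $f=g$ gives a lower bound. The pointwise inequality $2\operatorname{Re}g^*f-f^*S^{-1}f\le g^*Sg$ gives an upper bound. Thus

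$$\int g^*(I-S^{-1})g\le c^*\big(C^{-1}PC^{-*}-Q(\zeta)\big)c\le\int g^*(S-I)g.\tag{B.4}$$

Write $z=\zeta e^{j\phi}$ with $|\phi|\le\pi$. At $\phi=0$ we have $S=I$. Let $A$ be the Hermitian matrix $dS/d\phi$ at that point. By Assumption 1, $\|A\|=O(1)$, and both $S-I$ and $I-S^{-1}$ equal $A\sin\phi+O(\phi^2)$. These estimates are uniform in $\omega$ and in the numbering of the modules.

Since $|g|\le2/|1-e^{j\phi}|\le\pi/|\phi|$, both outer members of (B.4) equal $Z+O(1)$, where

$$Z=\frac1{2\pi}\int_{-\pi}^\pi g^*Ag\,\sin\phi\,d\phi=\frac1{2\pi}\int_{-\infty}^\infty\frac{\varphi(s)}{s(1+s^2)}\,ds.$$

Here $\varphi=(c-\Theta b)^*A(c-\Theta b)$ and $b=\Theta(\zeta)^*c$.

Put $h_0=1/(2+\epsilon)$, and take $h=1$ if $\epsilon=0$. Then $h_0\le\min\{h,\frac12\}$. Since $|\varphi|\le4\|A\|$, the range $|s|>h_0$ contributes $O(1+\log(1+\epsilon))$ to $Z$.

For the remaining range, write $A=A_++A_+^*$, with $A_+$ upper triangular and real on the diagonal. On the real axis $\varphi=2\operatorname{Re}\psi$, where

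$$\psi=\tfrac12c^*Ac-c^*A\Theta b+b^*V^{-1}(D^{-1}A_+D)Vb.$$

We have $\|\Theta\|\le1$ in the disc, and $\mu$ is bounded in $\omega$. By Lemmas B.1 and B.2, $\psi$ is analytic and $O(1)$ on $\Omega$. Let $\gamma$ be the upper semicircle from $h_0$ to $-h_0$. Cauchy's theorem gives

$$\mathrm{p.v.}\!\int_{-h_0}^{h_0}\frac{\psi(s)\,ds}{s(1+s^2)}=j\pi\psi(0)-\int_\gamma\frac{\psi(s)\,ds}{s(1+s^2)}=O(1).$$

This proves (B.3). Adding (B.2) and (B.3) gives (11). ∎

## Appendix C. Proof of Theorem 10

Let $\Lambda_n\to\Lambda$ be constant positive definite matrices with a positive definite limit. Let $F_n$ and $Q_n$ be the functions of Section 2.2 for $\Lambda_n$ and the $n$th model. We first find the limit of $F_n^{-1}\partial F_n$ inside the disc, and then transfer it to the circle through the characteristic polynomial.

Put $\sigma_i(\omega)=\Lambda_{i|\mathcal S_i(\omega)}$, which is constant between ties. Define the outer functions

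$$\delta_i(z)=\exp\Big(\frac1{4\pi}\int_{-\pi}^\pi\frac{e^{-j\vartheta}+z}{e^{-j\vartheta}-z}\log\sigma_i(\vartheta)\,d\vartheta\Big),\qquad\delta=\operatorname{diag}(\delta_i).$$

Then $\delta^{\pm1}$ are bounded and analytic in the disc, and $|\delta_i|^2=\sigma_i$ almost everywhere on $\mathbb T$.

Let $J_i(\vartheta)$ be the jump of $\log\sigma_i$ at $\vartheta$. Integration by parts shows that $\gamma_i:=\partial\delta_i/\delta_i$ is the rational function

$$\gamma_i(z)=\frac j{4\pi}\sum_{\vartheta\in\mathcal T}J_i(\vartheta)\frac{e^{-j\vartheta}+z}{e^{-j\vartheta}-z},\qquad\text{so that}\qquad\gamma_i(\omega)=\frac1{4\pi}\sum_{\vartheta\in\mathcal T}J_i(\vartheta)\cot\frac{\omega-\vartheta}2.\tag{C.1}$$

**Lemma C.1.** *$F_n^{-1}\partial F_n\to\operatorname{diag}(\gamma_i)$ locally uniformly in the open disc.*

**Proof.** On each arc between ties, Cholesky factorization in the order of the $\tilde\kappa_i$ gives $\Lambda=U^*\operatorname{diag}(\sigma_i)U$. Here $U^{\pm1}$ have unit diagonal, and their off-diagonal entry $(i,l)$ vanishes unless $\tilde\kappa_l>\tilde\kappa_i$. On $\mathbb T$, put

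$$X_n=\delta D^{-1}UD.$$

Then $X_n^*X_n=D^*\Lambda D$. The functions $X_n^{\pm1}$ are uniformly bounded and have diagonal $\delta^{\pm1}$. Their off-diagonal entries have the form $fB_l/B_i$, where $f$ is bounded, independent of $n$, and zero outside the open set $\{\tilde\kappa_l>\tilde\kappa_i\}$.

For each fixed $M$, the Fourier coefficients of $fB_l/B_i$ with index $k\le M$ tend to zero in $\ell_2$. To see this, we may assume by $L_2$ approximation that $f$ is smooth, with compact support in that open set. With $z=e^{j\phi}$, the phase of $z^{-k}B_l/B_i$ has derivative $\kappa_l-\kappa_i-k$. For large $n$ this is at least a constant times $n+|k|$ on the support, while the second derivative is $O(n)$. One integration by parts bounds the coefficient by $O(1/(n+|k|))$, which proves the claim.

Let $\Pi_-$ be the projection onto negative Fourier indices. We have shown that $\Pi_-X_n^{\pm1}\to0$ in $L_2$, and that each Fourier coefficient of $X_n$ tends to that of $\delta$.

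Put $W_n=F_nX_n^{-1}$. The functions $F_n^{\pm1}$ are analytic and uniformly bounded, so

$$\Pi_-W_n=\Pi_-\big(F_n\,\Pi_-X_n^{-1}\big)\to0,\qquad\Pi_-W_n^{-1}=\Pi_-\big((\Pi_-X_n)F_n^{-1}\big)\to0$$

in $L_2$. Since $\Lambda_n\to\Lambda$, we have $W_n^*W_n\to I$ uniformly. Hence $W_n^*-W_n^{-1}\to0$, and so $\Pi_-W_n^*\to0$.

It follows that $W_n-M_n\to0$ in $L_2$, where $M_n=\int W_n$. Consequently $M_n^*M_n\to I$ and $M_n^{-1}F_n-X_n\to0$ in $L_2$. The uniformly bounded analytic functions $M_n^{-1}F_n$ thus converge to $\delta$ coefficientwise, and hence locally uniformly. The constant left factor does not affect $F_n^{-1}\partial F_n$, and the lemma follows. ∎

**The characteristic polynomial.** By Lemma 3(a),

$$\chi_n(\lambda,z):=\det\big(\lambda I-Q_n(z)\big)=\det\big(\lambda I-K+F_n^{-1}\partial F_n\big)$$

for $r<|z|\le1$. Define $\eta_n$ by

$$\chi_n(\lambda,z)=\prod_k\big(\lambda-\kappa_k(z)\big)+n^{m-1}\eta_n(\lambda/n,z).\tag{C.2}$$

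Then $\eta_n(x,z)$ is a polynomial in $x$ of degree less than $m$. Expand the determinant in the entries of $F_n^{-1}\partial F_n$. The terms linear in these entries involve only the diagonal ones. By Lemma C.1, the terms of higher degree contribute $O(1/n)$ to $\eta_n$. Hence

$$\eta_n(x,z)\to\eta(x,z):=\sum_i\gamma_i(z)\prod_{k\ne i}\big(x-\tilde\kappa_k(z)\big),\tag{C.3}$$

coefficientwise in $x$ and locally uniformly in $r<|z|<1$.

Each coefficient of $\eta_n$ is rational in $z$, with no poles in $r<|z|\le1$. It is real on $\mathbb T$, since $Q_n$ is Hermitian and the $\kappa_k$ are real there. By reflection it is analytic in $r<|z|<1/r$, and its values at $z$ and $1/\bar z$ are conjugate.

Fix $r'\in(r,1)$. Each coefficient converges uniformly on $|z|=r'$, hence also on $|z|=1/r'$, and by the maximum principle on the annulus between these circles. So (C.3) holds uniformly on $\mathbb T$, with $\eta$ defined at the ties by continuity.

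**Part (b).** Take $\Lambda_n=\Lambda=\Sigma$. By Lemma 3(c), $\chi_n(\cdot,\zeta)$ is the characteristic polynomial of $\Sigma^{-1}P(\omega)$. By (C.2),

$$n^{-m}\chi_n(nx,\zeta)\to\prod_k\big(x-\tilde\kappa_k(\omega)\big),$$

and the limit has simple roots. For each $i$ there is therefore exactly one eigenvalue $\lambda$ with $\lambda/n\to\tilde\kappa_i(\omega)$. For this eigenvalue, (C.2) and (C.3) give

$$\lambda-\kappa_i=-\frac{\eta_n(\lambda/n,\zeta)}{\prod_{k\ne i}(\lambda/n-\kappa_k/n)}\to-\gamma_i(\omega).$$

By (C.1), this is (15).

**Part (a).** Take $\Lambda_n=\Sigma(\omega_n)$ and $\Lambda=\Sigma(\omega_*)$. By symmetry we may assume that $\tilde\kappa_i-\tilde\kappa_l$ increases through zero at $\omega_*$. As $\omega$ passes $\omega_*$, the set $\mathcal S_i$ gains $l$, the set $\mathcal S_l$ loses $i$, and the other sets do not change. By (8), $J_i(\omega_*)=-2\pi\nu$ and $J_l(\omega_*)=2\pi\nu$, and the other jumps at $\omega_*$ vanish. Near $\omega_*$, (C.1) gives

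$$\gamma_i=-\frac\nu{\omega-\omega_*}+O(1),\qquad\gamma_l=\frac\nu{\omega-\omega_*}+O(1),\qquad\gamma_k=O(1)\quad(k\ne i,l).$$

Put $x_*=\tilde\kappa_i(\omega_*)$. Letting $\omega\to\omega_*$ in the formula for $\eta$, we obtain

$$\eta(x_*,\omega_*)=-\nu\alpha\prod_{k\ne i,l}\big(x_*-\tilde\kappa_k(\omega_*)\big).$$

The product is nonzero by hypothesis. Now evaluate (C.2) at $\omega_n$. For any real sequence $\lambda=\lambda_n$ with $\lambda/n\to x_*$,

$$\frac{\chi_n(\lambda,\omega_n)}{\prod_{k\ne i,l}(\lambda-\kappa_k)}=\Big(\lambda-\frac{\kappa_i+\kappa_l}2\Big)^2-\frac{(\kappa_i-\kappa_l)^2}4-\nu\alpha n+o(n).$$

Fix $0<\tau<1$ and a sign $\pm$. For large $n$, the right side takes opposite signs at the two points

$$\lambda=\frac{\kappa_i+\kappa_l}2\pm\sqrt{\frac{(\kappa_i-\kappa_l)^2}4+t\,\nu\alpha n},\qquad t\in\{1-\tau,\,1+\tau\}.$$

The denominator on the left does not vanish between these points, so $Q_n(\omega_n)$ has an eigenvalue between them. Their distance is at most $(\sqrt{1+\tau}-\sqrt{1-\tau})\sqrt{\nu\alpha n}$. Since $\tau$ is arbitrary, $Q_n(\omega_n)$ has two eigenvalues of the form (14).

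Finally, $\Sigma^{-1}P$ is similar to $C^{-1}PC^{-*}$. By (B.3) and the bound $\epsilon=O(\sqrt n)$ from the proof of Corollary 7, its eigenvalues at $\omega_n$ differ from those of $Q_n(\omega_n)$ by $O(\log n)$. This proves (14). ∎
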